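# A Short Proof that Noisy Spiking Neurons Can Simulate Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass (1996) showed that networks of noisy spiking neurons can simulate any finite automaton in real time, for a prescribed number of steps and with a prescribed error probability. His theorem needs only weak assumptions on the postsynaptic potentials and the firing noise. It leaves the weights, the delays and the level of an inhibitory background to the designer. The published argument is a sketch of a long construction.

This article gives a complete proof under the same assumptions. It consists of one union bound and one three-step induction. We fix the size of the neuron pools first and the weights afterwards, so that silence can stand for "0" and a single spike for "1". The network has one excitatory pool for each transition of the automaton, and a fixed set of inhibitory pools that ends every burst of activity. It is started by one spike and then sets the pace at which input letters must be presented.

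The same method simulates boolean circuits, and automata whose input spikes arrive on a fixed schedule.

## 1 Introduction

We work in the model of (Maass, 1996). A network has a finite set $V$ of *neurons* and a set $E\subseteq V\times V$ of *synapses*, each with a *weight* $w_{u,v}\ge 0$ and a *delay* $d_{u,v}\ge 0$. Let $F_u\subseteq[0,\infty)$ be the set of times at which $u$ fires. For *input neurons* this set is supplied from outside. Every other neuron $v$ has the *potential*

$$P_v(t)=b_v(t)+\sum_{u:\langle u,v\rangle\in E}\ \sum_{s\in F_u,\ s<t} w_{u,v}\,\varepsilon_u(t-s-d_{u,v}).$$

Here $b_v$ is background noise, and $\varepsilon_u$ is $\varepsilon^E$ or $\varepsilon^I$ according to whether $u$ is excitatory or inhibitory. Both functions vanish for negative arguments. A term of the sum is called an *EPSP* or an *IPSP*, and $t-s-d_{u,v}$ is its *age* at time $t$.

Maass's *weak assumptions* are the following.

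1) Each $f\in\{\varepsilon^E,-\varepsilon^I\}$ is nonnegative and continuous, and vanishes at $0$ and at all large arguments. There are $R,\rho>0$ such that each $f$ is non-decreasing on $[0,R]$ and satisfies $f(x+R/6)\ge f(x)+\rho$ for $0\le x\le 2R/3$.

2) A neuron $v$ that last fired at time $t'$ has the *threshold* $\Theta_v(t-t')\ge0$. Before its first spike it has the finite threshold $\Theta_v(0)$. The function $\Theta_v$ is infinite on $(0,\tau_{ref}]$, where $\tau_{ref}>0$, and bounded on $[\tau,\infty)$ for every $\tau>\tau_{ref}$. The spikes of a neuron are thus at least $\tau_{ref}$ apart. Input neurons respect this spacing too.

3) Suppose that potential minus threshold is at least $\Delta$ in an interval of length $\ell$, up to the neuron's next spike. Then the neuron fires in that interval with probability at least $L(\Delta,\ell)$. If the difference is at most $\Delta$, the probability is at most $\mathcal U(\Delta,\ell)$. Both functions are non-decreasing in each argument, and
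$$\lim_{\Delta\to\infty}L(\Delta,\ell)>0\quad(\ell\ge R/6),\qquad \lim_{\Delta\to-\infty}\mathcal U(\Delta,\ell)=0\quad(\ell>0).$$
Neurons influence each other only through their potentials. We use this assumption only for intervals in which the potentials are determined by the past and the background. Conditionally on these, the two bounds hold and different neurons fire independently.

4) Over any prescribed period, $b_v$ stays within an arbitrarily small percentage of a level $w_v^-\le0$.

The weights, the delays and the levels $w_v^-$ may be chosen freely. The limit of $L$ may be tiny, so no choice of weights need make a single neuron reliable.

We take $R/6$ as the unit of time and call $[k,k+1)$ *slot* $k$, for integer $k\ge 0$. By 1) there are a number $\mu$ and an integer $K\ge 9$ with $K>\tau_{ref}$ such that both functions $f$ satisfy

$$0\le f\le\mu,\qquad f\ge\rho\ \text{ on }[1,6],\qquad f=0\ \text{ outside }(0,K).$$

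Nothing else about their shape will be used. An EPSP or IPSP is *present* while its age lies in $(0,K)$, and *strong* while its age lies in $[1,6]$.

Maass does not spell out an input and output convention. His network is started once from outside, holds input bits as sustained firing, and runs at its own pace, with a cycle time that varies by up to $R/3$. The following convention has the same features.

Let $D$ be a deterministic finite automaton with states $Q$, alphabet $\Sigma$, transition function $\delta$ and initial state $q_0$. For a word $a_1\dots a_n$ put $q_i=\delta(q_{i-1},a_i)$. The network has an excitatory input neuron $z$, a set $X_a$ of inhibitory input neurons for each letter $a$, and a set $C(q,a)$ of output neurons for each $(q,a)\in Q\times\Sigma$.

- *Start and pace.* The neuron $z$ fires just once, in slot $s_0=0$. We let $s_{i+1}$ be the first slot from $s_i+3K$ onwards in which an output neuron fires.
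- *Input.* The letter $a_{i+1}$ is presented during $[s_i+K,\,s_i+3K]$. This means that $X_{a_{i+1}}$ has a spike in every subinterval of length 5, and the other sets $X_b$ are silent. At other times the sets $X_b$ may behave arbitrarily.
- *Output.* The network *simulates $D$ in real time* on the word if, for $i=1,\dots,n$, we have $s_i\le s_{i-1}+3K+2$ and $C(q_{i-1},a_i)$ is the only output set that fires in $[s_i,s_i+3K)$. Thus it announces every transition, and with it the new state.

The proof in (Maass, 1996) is the only one we know under the weak assumptions. It represents a bit by the fraction of a pool that fires and controls this fraction by Chernoff bounds. It then assembles a pacemaker, NOR modules, delay modules and self-excitatory memory pools. We keep its use of pools and background inhibition, and its device of staggering postsynaptic potentials and ending a burst by inhibition.

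Our other ingredients also have precedents. Inhibition as an absolute veto goes back to (McCulloch, Pitts, 1943), and one unit per pair of state and letter to (Minsky, 1967). Passing a burst from pool to pool is the synfire chain of (Abeles, 1991), which (Wennekers, 1998) applied to automata. Robust neural state machines in other models appear in (Rutishauser, Douglas, 2009) and (Liang, Indiveri, 2017). Large weights and a union bound are used to suppress noise in (Lynch, Musco, Parter, 2019) and (Hitron, Parter, 2019). There time is discrete and the firing probability tends to 1 for large potentials. What we add is an arrangement of these ideas that needs neither property, and that makes Maass's modules unnecessary.

Maass's separate theorem on threshold circuits concerns an extended model with shunting inhibition, and is not treated here.

## 2 Simulation of Finite Automata

**Theorem 1** (Maass)**:** *Fix any type of noisy spiking neuron that satisfies the weak assumptions. For every deterministic finite automaton $D$, every $n\ge1$ and every $\eta\in(0,1)$ there is a network $N(D)$ of such neurons that simulates $D$ in real time on each word of length at most $n$, with probability at least $1-\eta$.*

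Apart from its input neurons, our network consists of $g=|Q||\Sigma|+K$ pools of size $O(\log(gn/\eta))$. Only the pool size, the weights and the background level depend on $n$ and $\eta$. Implied constants depend only on the neuron type.

A *pool* is a set of $m$ non-input neurons, all excitatory or all inhibitory. It *fires* when at least one member does. To *connect* $A$ to a pool $A'$ with delay $d$ is to place a synapse of delay $d$ from every neuron of $A$ to every neuron of $A'$. All members of a pool therefore receive the same EPSPs and IPSPs.

The following lemma contains all the probability theory that we need.

**Lemma 2:** *Fix finitely many input neurons, $g$ pools, and connections with delays at least 1. Let $H\ge1$ be an integer and $\eta\in(0,1)$. Under the weak assumptions one can choose $m=O(\log(2gH/\eta))$, the weights and the background level so that the following is true for any input, even one that reacts to the network's past. With probability at least $1-\eta$, every pool $A$ obeys two rules in every slot $k<H$:*

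*(a) If at each moment of the slot either no EPSP is present at $A$ or some IPSP is strong at $A$, then $A$ does not fire in the slot.*

*(b) If throughout the slot some EPSP is strong at $A$ and no IPSP is present at $A$, then $A$ fires during $[k-K,k+1)$.*

**Proof:** Fix $\Delta\ge0$ with $\lambda:=L(\Delta,1)>0$. Choose the parameters in the following order.

- Let $m=\lceil\lambda^{-1}\ln(2gH/\eta)\rceil$, so that $(1-\lambda)^m\le\eta/(2gH)$.
- Take $\beta>0$ with $m\,\mathcal U(-\beta,1)\le\eta/(2gH)$. By 4), keep every $b_v$ in $[-2\beta,-\beta]$ up to time $H$.
- By 2), some $\theta<\infty$ bounds the threshold of every neuron that has not fired in the last $K$ time units. Give all excitatory synapses the weight $w^E=(2\beta+\theta+\Delta)/\rho$.
- By 2), at most $\nu=|V|(1+K/\tau_{ref})$ EPSPs are present at a neuron at any time. Give all inhibitory synapses the weight $w^I=\nu\mu w^E/\rho$. One strong IPSP now cancels all EPSPs together.

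Condition on the background and on everything before time $k$. Since all delays are at least 1, this determines the potentials in slot $k$, and whether the premises of (a) and (b) hold.

Under the premise of (a), the potential in $A$ is at most $-\beta$ throughout the slot. Thresholds are nonnegative, so $A$ fires with probability at most $m\,\mathcal U(-\beta,1)$.

Under the premise of (b), the potential is at least $\rho w^E-2\beta=\theta+\Delta$. If $A$ fired in $[k-K,k)$, the rule holds already. Otherwise its thresholds are at most $\theta$, and it stays silent in slot $k$ with probability at most $(1-\lambda)^m$.

Each of the $2gH$ instances of the rules thus fails with probability at most $\eta/(2gH)$. ∎

**Proof of Theorem 1:** The output sets $C(q,a)$ are excitatory pools. We add inhibitory pools $B_1,\dots,B_K$, called the *brake*, and make these connections.

| From | To | Delay |
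|---|---|---|
| $z$ | $C(q_0,b)$ for all $b$, and all $B_j$ | $3K$ |
| $C(q,a)$ | $C(\delta(q,a),b)$ for all $b$, and all $B_j$ | $3K$ |
| $X_a$ | $C(q,b)$ for all $q$ and all $b\ne a$ | $K$ |
| $B_j$ | all pools | $j+2$ |

So a transition excites its possible successors, the input vetoes the wrong ones, and the brake ends the burst.

Apply Lemma 2 with $H=(n+1)(3K+2)$, which covers all slots used below, and assume that the rules hold. The rest of the proof is deterministic. Put $S_0=\{z\}$ and $S_i=C(q_{i-1},a_i)$ for $i\ge1$. We show by induction that $s_i$ exists and that

$(*)$ *all excitatory spikes in $[s_i-K,\,s_i+3K)$ come from $S_i$, and no pool fires in $[s_i+7,\,s_i+3K)$.*

No EPSP is present before time $3K$, so rule (a) gives $(*)$ for $i=0$.

Assume $(*)$ for $i$, and write $s=s_i$, $r=s+3K$ and $a=a_{i+1}$. An IPSP from the input that is present at a time $t\in[r,r+7)$ stems from a spike in $(t-2K,t-K)$. This interval lies in $[s+K,s+3K]$, where $a$ is presented. So the spike belongs to $X_a$.

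*Step 1: $S_{i+1}$ and every $B_j$ fire in $[r,r+3)$.* The set $S_i$ has a spike in slot $s$. Throughout slot $r+2$ the EPSP of this spike has age in $(1,3)$, so it is strong at $S_{i+1}$ and at every $B_j$. No IPSP is present at these pools in that slot:

- $X_a$ is not connected to them.
- Brake spikes before $r$ occurred before $s+7$, by $(*)$. Their IPSPs have expired by time $s+7+(K+2)+K\le r$.
- Brake spikes from $r$ onwards are delayed by at least 3.

By rule (b), each of these pools fires in $[r+2-K,r+3)$. By $(*)$, none fires in $[r+2-K,r)$. This proves the claim, and shows that $s':=s_{i+1}$ exists and satisfies $r\le s'\le r+2$.

*Step 2: No output pool other than $S_{i+1}$ fires in $[r,r+7)$.* Let $t$ lie in this interval. An EPSP present at time $t$ stems from a spike in $(t-4K,t-3K)\subseteq(s-K,s+7)$, hence from $S_i$. So no EPSP is present at $C(q,b)$ if $q\ne q_i$. Moreover $X_a$ has a spike in $[t-K-6,\,t-K-1]$, and its IPSP is strong at time $t$ at every $C(q,b)$ with $b\ne a$. Rule (a) gives the claim.

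*Step 3: No pool fires in $[r+7,s'+3K)$.* Take the spike of $B_j$ found in Step 1. Throughout slot $r+6+j$ its IPSP has age in $(1,5)$, so it is strong at every pool. For $j=1,\dots,K$ these slots cover $[r+7,r+7+K)$. An EPSP present at a time in $[r+7+K,s'+3K)$ would stem from an excitatory spike in $(s+7,s')$. There is no such spike, by $(*)$ and the definition of $s'$. So rule (a) applies in both intervals.

Finally, no excitatory spike lies in $[s'-K,r)$, by $(*)$ and because $s'-K\ge s+7$. Together with Steps 2 and 3 this gives $(*)$ for $i+1$. The statements $(*)$ and the bounds $s_{i+1}\le s_i+3K+2$ show that the network simulates $D$ in real time. ∎

*Remark.* The input may also be given in Maass's weak coding, which allows stray spikes. Let each $X_b$ have $M$ neurons. Suppose that while $a$ is presented, every subinterval of length 2 contains at least $p_1M$ spikes of $X_a$, where $p_1>0$, and at most $p_0M$ spikes of each other $X_b$.

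Add 1 to the numerator of $w^E$, define $w^I$ from it as before, and give the synapses from the $X_b$ the weight $w^I/(p_1M)$. In Step 2 the strong IPSPs from $X_a$ then lower the potential by at least $\rho w^I$, which is all that the proof of (a) uses. In Step 1 the stray spikes lower it by at most $|\Sigma|K\mu w^Ip_0/p_1$. If $p_0>0$ is small enough for the given network, this is at most 1, and the proof of (b) still applies.

## 3 Simulation of Boolean Circuits, and of Automata on a Fixed Schedule

If the input supplies the timing, inhibitory pools alone suffice. This section is not needed for Theorem 1. Put $t_i=3Ki$ and call $[t_i,t_{i+1})$ *round* $i$.

**Theorem 3:** *Take a finite directed graph whose edges carry integer lags $h\ge1$. Assign to each vertex $x$ an excitatory input neuron $z_x$, possibly shared with other vertices, that fires only in first slots of rounds. Under the weak assumptions, for every $n$ and $\eta\in(0,1)$ there is a network with $K+1$ inhibitory pools per vertex for which the following holds with probability at least $1-\eta$.*

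*For every vertex $x$ and round $i\le n$, the vertex is active in round $i$ (that is, one of its pools fires) if and only if*

$(**)$ *$z_x$ fires in round $i$, and there is no edge $y\to x$, of lag $h$ say, with $y$ active in round $i-h$.*

**Proof:** Call the pools of a vertex $x_1,\dots,x_{K+1}$, and connect $z_x$ to them with delay 1. For an edge $y\to x$ of lag $h$, connect $y_j$ to all pools of $x$ with delay $3Kh+j-5$. Apply Lemma 2 with $H=t_{n+1}$, and assume that the rules hold.

By rule (a), the pools of $x$ can fire in round $i$ only if $z_x$ does, and only in the slots $t_i+1,\dots,t_i+K+1$. The IPSPs that such spikes send along an edge of lag $h$ are therefore present only within $(t_{i+h}-3,\,t_{i+h+1})$.

Suppose that $(**)$ holds. Then throughout slot $t_i+3$ an EPSP is strong at the pools of $x$, and no IPSP is present. By rule (b) and the preceding paragraph, *every* pool of $x$ fires in $[t_i+1,t_i+4)$.

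For the converse we use induction on $i$. Suppose that an edge $y\to x$ has lag $h$ and that $y$ was active in round $i-h$. Then $(**)$ held for $y$ in that round, so every $y_j$ fired in $[t_{i-h}+1,t_{i-h}+4)$. The resulting IPSP at the pools of $x$ has age in $(1,5)$ throughout slot $t_i+j$. This covers all slots of round $i$ in which they could fire, so $x$ is inactive by rule (a). ∎

**Corollary 4:** *Under the weak assumptions, each of the following can be done with error probability at most $\eta$.*

*(i) A circuit of NOR gates of arbitrary fan-in, with depth $d$ and $S$ inputs and gates in total, can be evaluated in time $3K(d+1)$ by $O(S\log(2S/\eta))$ neurons. The network receives, in slot 0, a start spike and one spike for each input bit that equals 1. In particular, every boolean function can be computed.*

*(ii) Any prescribed number of steps of a deterministic finite automaton can be simulated at one step per round. The network receives a start spike in slot 0, and the $i$-th letter as one spike of that letter's input neuron in slot $t_i$.*

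**Proof:** (i) Use the circuit as the graph, and let the lag of a wire be the difference of the depths of its ends. For an input vertex $x$, let $z_x$ fire in round 0 if its bit is 1. For a gate $x$ of depth $e$, let $z_x$ fire in round $e$. The start spike, delivered with delay $3Ke+1$, produces the same EPSP and can replace this neuron. By $(**)$ and induction on $e$, a vertex of depth $e$ is active in round $e$ exactly if its value is 1. The size bound comes from Lemma 2.

(ii) Take the vertices $(q,a)\in Q\times\Sigma$, each driven by the input neuron of its letter $a$, and one more vertex driven by the start spike. Draw edges of lag 1 from $(q,a)$ to all $(q',b)$ with $q'\ne\delta(q,a)$, and from the start vertex to all $(q',b)$ with $q'\ne q_0$. By $(**)$ and induction, $(q_{i-1},a_i)$ is the one active vertex in round $i\ge1$. ∎

## 4 Conclusion

We close by comparing the proof with the original one.

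a) When bits are coded by fractions of a pool, some activity levels mean neither "0" nor "1". Here every pool is either silent or has sent a full signal. The first spike of a burst can therefore serve as the clock for the next step, and no concentration inequality is needed.

b) The state of the automaton is carried by spikes in transit, and its transition table is the wiring diagram. This removes the memory pools, the delay modules and the translation of $\delta$ into NOR gates. There is no separate pacemaker whose fluctuations other modules must tolerate.

c) Independence is used only for the bound $(1-\lambda)^m$. It can be replaced by any bound, uniform in the past and in the weights, that tends to 0 with $m$ for the probability that $m$ neurons stay silent for a slot while all are at least $\Delta$ above threshold. Only the estimate of the pool size changes.

d) We make full use of the freedom to choose weights and background. Their magnitudes may grow with $n$ and $1/\eta$, at a rate that depends on $\mathcal U$. The weak assumptions permit this, but we do not claim that the resulting values, or our delays, are biologically realistic.
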